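# Predicting DC Cascading Failures Is P-Complete, Even on a Uniform Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models of cascading failures replace repeated power flow computations by reachability in an influence graph. They are meant to carry over to demands and topologies not seen in training. We prove a worst-case barrier to this goal under DC power flow. On a honeycomb grid with $n$ buses and identical lines, the demand alone can make the cascade evaluate any monotone circuit of size up to $n^{\varepsilon/8}$. At most $n^{\varepsilon}$ lines fail if the circuit rejects, and at least $n^{1-\varepsilon}$ if it accepts. This holds for every tripping order, and under small constant relative errors in all reactances and ratings. Moreover, every grid of sufficiently large treewidth, with its own reactances and ratings, can be made to evaluate the circuit by switching lines off and setting the demand. Thus prediction is P-complete. Unless $\mathrm P\subseteq\mathrm{NC/poly}$, no hyperparametric diffusion model with parallel-computable features is correct on all unseen demands, however it is trained. Choosing which lines to upgrade is NP-hard to approximate within $n^{1-\varepsilon}$. The hard instances operate some lines close to their ratings.

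**Keywords:** cascading failures, power grids, independent cascades, P-completeness, treewidth.

## 1 Introduction

When a transmission line trips, its flow moves to other lines, which may overload and trip in turn. Simulating this takes one power flow solution per stage. Much recent work seeks a shortcut, by fitting a graph of line-to-line influences and letting failures spread over it like a contagion [4, 5].

Xiang et al. [1] make such graphs transferable. They express each influence probability through physical features of the grid before the outage, using the hyperparametric model of [2]. They test the fitted model after changing the demand or removing a line, and use it to choose lines to upgrade. Their sample complexity bound compares the fitted model with the best model in its class. It leaves open whether any model in that class, with any reasonable features, can follow the physics across configurations.

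There are grounds for hope. DC flows are linear in the demand, all pairwise sensitivities come from one matrix inversion, and a planar grid has no wire crossings with which to build general circuits. We show that the worst-case answer is nevertheless negative, under a standard complexity assumption. Our contributions are as follows.

- **The demand can program a uniform grid** (Theorem 1). On an intact planar grid of maximum degree three with identical lines, cascades evaluate arbitrary monotone circuits. The outcome is independent of the tripping order and of small constant errors in the line parameters.
- **This extends to every grid of large treewidth** (Theorem 2). We use only the two kinds of change considered in [1], demand changes and line removals, although we remove many lines.
- **Shallow models cannot generalize** (Corollary 1). Prediction is P-complete. Unless $\mathrm P\subseteq\mathrm{NC/poly}$, every predictor of polynomial size and polylogarithmic depth fails, even when demands vary by an arbitrarily small constant fraction.
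- **Diffusion and mitigation have further limits** (Corollaries 2 and 3). On one configuration and one outage distribution, no independent cascade model does noticeably better than a coin toss on $n^{1-\varepsilon}$ lines. Optimal upgrades are NP-hard to approximate.

## 2 Related Work

*Data-driven predictors* include influence graphs [4], influence models [5], hyperparametric diffusion [1] and neural models [6]. Moussawi et al. [7] study the limits of predictability by simulation.

*Earlier hardness results* for DC grids concern the search for a damaging set of initial outages [8, 9]. In our prediction problem the outage is given. To our knowledge, no hardness result was known for it.

*P-completeness in physics* is known for growth models [11] and for sandpiles in dimension at least three [12]. We follow the usual route through the monotone circuit value problem [10]. The obstacle in the plane is that planar monotone circuits can be evaluated in NC [13], so signals must cross. Gajardo and Goles [14] obtain crossings in sandpiles by enlarging the neighborhood. Chains of dipole-coupled elements serve as wires in magnetic logic [15]. We use both ideas. Here, however, Kirchhoff's laws fix the interaction, and it is not absolutely summable over the plane.

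*Grid minors* were used in [16] to prove that inference in graphical models is hard on graph families of large treewidth. That reduction chooses the model's parameters, while ours must accept the given ones. Our Lemma 5 is a weighted relative of Thomassen's theorem on walls whose path lengths are divisible by a given integer [18].

## 3 Cascade Models

### 3.1 Diffusion Models

**IC model:** The nodes are the lines of the grid. Each ordered pair $(u,v)$ is live independently with probability $p_{uv}$. A line fails if it is reachable from the initial outages through live pairs [3].

**Hyperparametric IC model:** Here $p_{uv}=1/(1+e^{-\theta^{\mathsf T}\mathbf x_{uv}})$, where the features $\mathbf x_{uv}$ are computed from the configuration [1, 2].

**Shallow predictors:** A *shallow predictor* is a family of randomized Boolean circuits of polynomial size and polylogarithmic depth. Its input is a configuration and an initial outage. The family need not be uniform, so training may use unlimited data and time.

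A hyperparametric IC model is shallow if $\theta$ has polynomially many bits and the features are computable in NC. Such features include DC flows, outage distribution factors and effective reactances [22], as well as graph distances. Indeed, the pairs can be sampled in parallel with negligible rounding error, and reachability follows by repeated squaring.

### 3.2 Power Grids

**DC power flow:** A grid is a connected graph whose oriented lines have reactances $x_e>0$ and ratings $c_e>0$. A *demand* assigns a net injection to each bus, with sum zero. The flow $f$ is the unique flow with these injections for which $(x_ef_e)_e$ is a gradient. A line is *overloaded* if $|f_e|>c_e$.

**Cascades:** After the initial outage, each step removes some nonempty set of currently overloaded lines, and the flow is recomputed. The cascade ends when no line is overloaded. Our results hold for every such sequence, including simultaneous tripping and most-overloaded-first. In our constructions all buses with nonzero injection stay connected, so no load-shedding rule is needed.

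**The honeycomb:** Cut an equilateral triangle of side $L$, with a horizontal base, into $n=L^2$ unit triangles. The grid $H_L$ has a bus in each unit triangle and a line across each shared side. We identify a line with its midpoint and orient vertical lines upward. Nominal reactances and ratings equal $1$.

## 4 Universality

Fix $\varepsilon\in(0,1/2]$ and $\delta>0$. Constants $C$ and implied constants may depend on $\varepsilon$. All proofs are in the appendix.

### 4.1 Influence Between Lines

The *transfer matrix* has as its $(e,u)$ entry the flow on $e$ when one unit is injected at the tail of $u$ and withdrawn at its head. Write $K$ for the transfer matrix of the infinite honeycomb, $\Pi$ for that of the nominal $H_L$, and $M$ for that of $H_L$ with reactances in $[1-\eta,1+\eta]$. Both $K$ and $\Pi$ are orthogonal projections onto spaces of gradients [19].

**Lemma 1 (Kernel).** *We have $K(u,u)=2/3$, and $|K(e,u)|\le\min\{1/6,\,C|e-u|^{-2}\}$ for $e\ne u$. There is $\kappa>0$ such that, for distinct vertical lines with $z=e-u$,*
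$$K(e,u)=\kappa\,h(z)+O(|z|^{-3}),\qquad h(z)=\frac{z_1^2-z_2^2}{|z|^4}.$$

**Lemma 2 (Stability).** *Let $\eta$ be small enough in terms of $\varepsilon$. Let $g$ be supported on lines at distance at least $L/10$ from the sides of the triangle. Then, for every line $v$ of $H_L$,*
$$|(Mg-Kg)(v)|\le C(\eta+L^{-\varepsilon/2})\Big(\sum_u g(u)^2(1+|u-v|)^{\varepsilon-2}\Big)^{1/2}.$$

### 4.2 Circuits as Arrays

A monotone circuit has AND and OR gates of fan-in two. Its size counts gates and inputs. Every Boolean circuit becomes a monotone circuit in the input literals at a constant-factor cost.

An *array of order $N$* has nodes $(i,j)\in\{0,\dots,N\}^2$ with $i+j$ even. Rising and falling *links* join $(i,j)$ to $(i+1,j\pm1)$. The links leaving column $i$ form a *layer*, and those between rows $j$ and $j+1$ form a *track*. Each link carries a bit, and the first layer carries the input. A node with $0<i<N$ is of one of two kinds.

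- At a *swap*, allowed if $0<j<N$, each outgoing link copies the incoming link of the same slope.
- At a *gate*, each outgoing link computes one of $0$, $a$, $a\vee b$, $a\wedge b$. Here $a$ is the incoming bit on its own track, and $b$ is the other incoming bit, or $0$ if there is none.

**Lemma 3 (Layout).** *A monotone circuit of size $s$ can be evaluated in $O(s)$ tracks and $O(s^2)$ layers, after which every track except the output carries $0$.*

### 4.3 Programming the Demand

Let $Q$ be a large integer constant, and set
$$\eta=Q^{-10},\qquad \sigma=\frac{\kappa}{24}Q^{-9},\qquad \Delta=Q^4\lceil L^{\varepsilon}\rceil,\qquad N=\Big\lfloor \frac{L}{10\Delta}\Big\rfloor .$$
Translations by $w=(3/2,\sqrt3/2)$ and $\bar w=(3/2,-\sqrt3/2)$ preserve the set of vertical lines, and
$$h(w)=h(\bar w)=\tfrac16,\qquad h(2w)=h(2\bar w)=\tfrac1{24},\qquad h(w+\bar w)=\tfrac19. \tag{1}$$

**Algorithm 1: From an array of order $N$ to a demand on $H_L$.**

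1. Place node $(i,j)$ at $\Delta(3i/2,\sqrt3j/2)$. Translate the picture to the center of $H_L$, so that the nodes are midpoints of vertical lines.
2. Consider a link from $o$ to $o+\Delta d$, where $d\in\{w,\bar w\}$. Mark the lines $o+kd$ for all multiples $k$ of $Q^4$ in $[Q^6,\Delta-Q^6-Q^4]$. Also mark those with $k=\Delta-Q^6-lQ$ for $0\le l<Q^3$. This last, dense group is the link's *beacon*.
3. At each swap, join the two falling links. To do so, unmark the beacon of the incoming one and continue its marks with step $Q^4\bar w$ through the node.
4. Call the marked lines *sites*, and let $T$ be their set. A *wire* consists of the sites on a maximal run of joined links, possibly a single link. Its first site is its *sensor*. The sensors in the first layer are the *input lines*.
5. Give each sensor a margin $\tau$. Use $2\sigma$ for $a\vee b$ and for the rising output of a swap, $5\sigma$ for $a$, $10\sigma$ for $a\wedge b$, and $12\sigma$ for $0$ and for inputs. All other sites get $\tau=\kappa Q^{-8}/4$. Round the margins to rationals with error at most $Q^{-10}$.
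6. Solve $\Pi_{TT}\,p=\mathbf 1-\tau$. For each site $u$, inject $p_u$ at its tail and withdraw $p_u$ at its head.

Three scales keep the signals apart. A tripped site loads its successor by order at least $Q^{-8}$, so failure runs along a wire. A tripped beacon loads the nearby sensors by order $Q^{-9}$, which is too little to trip an ordinary site. All other interference has order $Q^{-10}$. A beacon can therefore signal over another wire without either disturbing the other.

**Lemma 4 (Simulation).** *Let $Q$ be large in terms of $\varepsilon,\delta$, and let $L$ be large in terms of $Q$. For all reactances and ratings in $[1-\eta,1+\eta]$, the following hold.*

1. *Every $p_u$ is within $\delta$ of $3/2$, and no line is overloaded before the outage.*
2. *If the input lines with bit $1$ are removed, every cascade removes exactly the wires with bit $1$. The grid stays connected.*
3. *Suppose that the ratings on a set $U$ are raised, and evaluate the array with the wires meeting $U$ forced to $0$. Every wire that still has bit $1$ trips completely. If $U$ consists of non-input sensors whose ratings are doubled, nothing else trips.*

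**Theorem 1 (Uniform grid).** *For all $\varepsilon\in(0,1/2]$ and $\delta>0$ there is $\eta>0$ such that the following holds for all large $n=L^2$. For every monotone circuit $\Phi$ of size at most $n^{\varepsilon/8}$, there are a demand on $H_L$, one line for each input, and a set $O$ of at least $n^{1-\varepsilon}$ lines, with these properties.*

*Every nonzero injection has magnitude within $\delta$ of $3/2$. For all reactances and ratings in $[1-\eta,1+\eta]$, no line is initially overloaded. For every input $\xi$, every cascade started by removing the input lines with $\xi_i=1$ keeps the grid connected, and:*

- *if $\Phi(\xi)=1$, it removes all of $O$;*
- *if $\Phi(\xi)=0$, it removes none of $O$, and at most $n^{\varepsilon}$ lines in total.*

## 5 Extension to General Grids

A graph of large treewidth contains a subdivided honeycomb, but its paths may have very different reactances and ratings. The next lemma equalizes them.

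A *mesh of order $t$* consists of $t$ disjoint paths called rows and $t$ disjoint paths called columns. Each row meets each column in a nonempty path, and these intersections occur in the same order as in a square grid. Each row and column begins and ends with an intersection. In a subdivision of a graph, we call the path replacing an edge a *corridor*.

**Lemma 5 (Equal corridors).** *Let $H$ be a connected subgraph of the $q\times q$ square grid with maximum degree three, and let $0<\gamma\le1$. Give a mesh of order $t$ positive edge weights, with total weight at most $W$ times the smallest weight. If $t\ge Cq^5\gamma^{-1}\log_2 W$, the mesh contains a subdivision of $H$ whose corridor weights agree within a factor $1+\gamma$.*

The *spread* $\Lambda$ of a grid is the largest ratio between two reactances or between two ratings.

**Lemma 6 (Uniform copy).** *There is an absolute constant $C$ with the following property. Let $L\ge2$ and $0<\gamma\le1$. A grid with $m\ge2$ lines, spread $\Lambda$ and treewidth at least $(L\gamma^{-1}\log_2(m\Lambda))^C$ contains a subdivision of $H_L$ in which the corridors' total reactances agree within a factor $1+\gamma$, and so do their minimum ratings.*

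**Theorem 2 (Every grid of large treewidth).** *There are absolute constants $C,\eta>0$ with the following property. Let $\Phi$ be a monotone circuit of size $s\ge2$. Let $G$ be any grid with $m\ge 2$ lines, spread $\Lambda$ and treewidth at least $(s\log_2(m\Lambda))^C$.*

*Then $G$ has a connected spanning subgrid, a demand that overloads no line, one line for each input, and an output corridor, such that the following holds. Every cascade started by removing the input lines with $\xi_i=1$ cuts the output corridor if and only if $\Phi(\xi)=1$. This remains true if each reactance and rating is multiplied by its own factor in $[1-\eta,1+\eta]$.*

## 6 Consequences

### 6.1 Generalization to Unseen Configurations

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$ and $\delta>0$.*

1. *Given a demand on the nominal $H_L$ and one initial outage, it is P-complete, under NC reductions, to distinguish "every cascade has at most $n^\varepsilon$ lines" from "every cascade has at least $n^{1-\varepsilon}$ lines". Here the grid is promised to stay connected. Hardness holds even if, for each $n$, all demands are within a factor $1\pm\delta$ of one fixed demand at every bus.*
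2. *Unless $\mathrm P\subseteq\mathrm{NC/poly}$, no shallow predictor is correct with probability at least $2/3$ on each of these instances.*
3. *Let $(G_n)$ be any sequence of grids with $n$ buses, polynomially many lines, polynomially bounded integer reactances and ratings, and treewidth $n^{\Omega(1)}$. Under the same assumption, no shallow predictor decides with probability at least $2/3$, on all subgrids and demands, whether one given outage leads to a given corridor being cut.*

For the IC model itself there is also an unconditional bound, which allows arbitrary features.

**Corollary 2.** *For large $n$, there are a demand on $H_L$, a distribution of initial outages, and $n^{1-\varepsilon}$ lines with the following property. For every IC model whose probabilities do not depend on the initial outage, a simulated cascade gives the correct status of any one of these lines with probability at most $1/2+2^{-\lfloor n^{\varepsilon/9}\rfloor}$.*

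### 6.2 Mitigation

Xiang et al. [1] mitigate cascades by doubling the ratings of a few lines. No efficient selection rule has a useful worst-case guarantee unless $\mathrm P=\mathrm{NP}$.

**Corollary 3.** *Fix $\varepsilon\in(0,1/2)$. Given a demand on the nominal $H_L$, a set of initial outages and a budget $k$, it is NP-hard to distinguish these cases:*

- *after doubling the ratings of some $k$ lines, every cascade has at most $n^{\varepsilon}$ lines;*
- *after raising any $k$ ratings by any amounts, every cascade has at least $n^{1-\varepsilon}$ lines.*

## 7 Conclusion

DC cascades can carry out general computation on a uniform planar grid, and on a subgrid of every grid of large treewidth. The resulting obstacle to prediction is computational depth, so more training data cannot remove it. Predictors that perform polynomially many sequential steps, including the simulator itself, escape it.

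These are worst-case results, and they do not contradict the experiments in [1]. Our demands place some lines close to their ratings, the configurations are not $N-1$ secure, and the tolerance $\eta$ is a very small constant. It remains open whether the barrier persists when all lines are lightly loaded, or when the demand is random.

## A Proofs

### A.1 Proof of Lemma 1

The value $K(u,u)=2/3$ is the classical effective resistance between neighbors in the honeycomb. Since $K$ is a projection,
$$\sum_{e\ne u}K(e,u)^2=\tfrac23-\tfrac49=\tfrac29 .$$

By symmetry, the four lines adjacent to $u$ carry $1/6$ each. This leaves $1/9$ of the sum for the remaining lines. The next eight lines form two orbits of size four under the symmetries of $u$, so each has squared flow at most $1/36$. They also form four pairs, each carrying $1/6$ in total, so their squares sum to at least $1/18$. Any other line has a distinct image under the half-turn about $u$. Its squared flow is therefore at most $(1/9-1/18)/2=1/36$.

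For the asymptotics, eliminate the downward triangles by star–triangle transformations. This leaves a triangular lattice. An injection at an eliminated bus is shared equally by its three neighbors. If the bus has no injection, its potential is their average. Hence, for lines with no common bus,
$$K(e,u)=-c\sum_{y,y'}\mu_e(y)\mu_u(y')A(y-y'),\qquad c>0.$$
Here $A$ is the potential kernel of the triangular lattice. The signed measure $\mu_e$ is supported within bounded distance of $e$, has mass zero, and has first moment $\mathrm{tail}(e)-\mathrm{head}(e)$.

By [20],
$$A(z)=c_1\log|z|+c_2+P(z/|z|)|z|^{-2}+O(|z|^{-3}),$$
with $c_1>0$ and $P$ a polynomial. Taylor expansion gives $K(e,u)=O(|e-u|^{-2})$. For vertical lines, the main term is a positive multiple of $\partial_2^2\log|z|=h(z)$, with error $O(|z|^{-3})$. ∎

### A.2 Proof of Lemma 2

Fix $v$. Put $r(e)=1+|e-v|$, $\beta=1-\varepsilon/2$ and $\omega=r^{-\beta}$. All norms are $\ell^2$ norms. We combine Stein's weighted estimate [21] with Meyers' perturbation argument [23].

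*The infinite lattice.* Write $r=r(e)$ and $r'=r(e')$. By Lemma 1, the $(e,e')$ entry of $\omega K\omega^{-1}-K$ has magnitude at most
$$\frac{C}{r(1+|e-e'|)}\ \text{ if } \tfrac r2\le r'\le2r,\qquad Cr^{-\beta}r'^{\,\beta-2}\ \text{ if } r'>2r,\qquad Cr^{-2}\ \text{ if } r'<\tfrac r2 .$$
Since $\beta<1$, summing these bounds over $e'$ against $1/r'$ gives at most $C/r$. Summing over $e$ against $1/r$ gives at most $C/r'$. The Schur test and $\|K\|\le1$ yield $\|\omega Kg\|\le C\|\omega g\|$ for finitely supported $g$.

*The boundary.* Let $g$ be any function on the lines of $H_L$. It is the sum of the gradient $\Pi g$ and the circulation $g-\Pi g$. Extend both to the plane by repeated reflection in the sides of the triangle, with value zero on lines crossing a mirror. They remain a gradient and a circulation.

Subtract from the potential of the first, and from the stream function of the second, their means on the ball of radius $5L$ about $v$. Multiply both by a $C/L$-Lipschitz cutoff that equals $1$ up to distance $3L$ and $0$ beyond $4L$. Let $\hat g$ be the sum of the resulting finitely supported gradient and circulation. Then:

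- $K\hat g=\Pi g$ on $H_L$;
- $\|\hat g\|\le C\|g\|$, by the Poincaré inequality;
- within distance $2L$ of $v$, $\hat g$ is the reflected extension of $g$.

Each line has $O(1)$ images within that distance, and none is closer to $v$ than the line itself. Also $\|g\|\le CL^\beta\|\omega g\|$. Hence $\|\omega\hat g\|\le C\|\omega g\|$, and so
$$\|\omega\Pi g\|\le C\|\omega g\|. \tag{2}$$

If $g$ is supported as in the lemma, then $\hat g-g$ vanishes within distance $L/10$ of $v$. Outside that ball, $K(v,\cdot)$ has norm $O(1/L)$. Therefore
$$|(\Pi g-Kg)(v)|\le C\|g\|/L\le CL^{-\varepsilon/2}\|\omega g\|. \tag{3}$$

*The reactances.* Let $f=Mg$. Since $g-f$ is a circulation and $xf$ is a gradient,
$$f=\Pi g-(I-\Pi)\big((x-1)f\big).$$
By (2), $\|\omega f\|\le C\|\omega g\|+C\eta\|\omega f\|$. For small $\eta$ this gives $\|\omega f\|\le C\|\omega g\|$. Using (2) again, and $\omega(v)=1$, we get $|(f-\Pi g)(v)|\le C\eta\|\omega g\|$. Combine this with (3). ∎

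### A.3 Proof of Lemma 3

Give each input and each gate its own track, with the gate tracks initially $0$. Idle tracks use the function $a$. Two adjacent tracks meet at every second column, so an adjacent swap costs at most two layers.

To evaluate a gate, use $O(s)$ swaps to place its track between those of its operands. Copy one operand onto it with $a\vee b$, and combine it with the other using $a\vee b$ or $a\wedge b$. After the last gate, apply $0$ to all tracks except the output. ∎

### A.4 Proof of Lemma 4

Implied constants here do not depend on $Q$. We take $L$ so large that errors tending to zero with $L$ are below $Q^{-10}$.

*Sums over sites.* The sites are at distance at least $L/10$ from the sides of the triangle. They lie on two families of $O(N)$ parallel straight lines, with spacing of order $\Delta$. For every $v$,
$$\sum_{u\in T}(1+|u-v|)^{\varepsilon-2}\le C+C\sum_{1\le j\le CN}(j\Delta)^{\varepsilon-1}\le C+CL^\varepsilon/\Delta\le C.$$
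Apply Lemma 2 to vectors of signs on $T$. This gives
$$\sum_{u\in T}|M(v,u)-K(v,u)|=O(Q^{-10}), \tag{4}$$
and likewise with $\Pi$ in place of $M$.

Sites farther than $\Delta/4$ from $v$ contribute $O(\log L/\Delta)$ to $\sum_u|K(v,u)|$. The nearer sites lie on $O(1)$ straight lines and are pairwise at least $Q$ apart. So all sites other than a nearest one contribute $O(Q^{-2})$ in total.

It follows that $\Pi_{TT}$ and $M_{TT}$ equal $\frac23I+O(Q^{-2})$ in the maximum row sum norm. Thus $p$ exists, $p_u=3/2+O(Q^{-2})$, and $(Mp)(v)=1-\tau_v+O(Q^{-10})$ on sites.

*Flows after outages.* Remove any set $S\subseteq T$. The grid stays connected, because each site lies on a hexagon containing no other site. Let $y$, supported on $S$, solve
$$y=(Mp)_S+M_{SS}\,y .$$
By the row sum estimate, $y$ exists and $y_u=3+O(Q^{-2})$ on $S$.

In the intact grid with injections given by $p+y$, each $u\in S$ carries exactly the extra injection $y_u$. Deleting both the line and that injection leaves a valid DC flow. So the flow on the surviving lines is $M(p+y)$.

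By Lemma 1, a line that is not a site carries at most $\frac16\cdot\frac92+O(Q^{-2})<0.8$ in magnitude. It is never overloaded. A surviving site $v$ carries
$$1-\tau_v+J_v+O(Q^{-10}),\qquad J_v=\sum_{u\in S}K(v,u)\,y_u=O(Q^{-2}). \tag{5}$$
Thus the sign of $J_v-\tau_v$ decides whether $v$ is overloaded, whenever $|J_v-\tau_v|\ge\sigma/2$. Taking $S=\emptyset$ completes the proof of part 1.

*Contributions to $J_v$.* We need three estimates.

(A) A site on the same wire has displacement $kd$ with $|k|\ge Q$. By (1), its kernel value is $\kappa(1+O(1/Q))/(6k^2)>0$. If the predecessor of $v$ on the wire is in $S$, it contributes at least $\kappa Q^{-8}/3$, because then $|k|\le Q^4$.

(B) Other wires are at distance at least $Q^6$ from $v$. Their sites outside beacons have spacing at least $Q^4$, and contribute $O(Q^{-4}Q^{-6})=O(Q^{-10})$ in absolute value. At most two of their beacons come within $\Delta/4$ of $v$, and these contribute $O(Q^3Q^{-12})=O(Q^{-9})$. The remaining beacons are covered by the far-field bound above.

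(C) Let $v$ be a sensor at a node. Let $a,b\in[0,1]$ be the removed fractions of the incoming beacons on its own track and on the other track. An absent beacon counts as $0$. The displacements from these beacons to $v$ are $Q^6(w+\bar w)+O(Q^4)$ and $2Q^6d+O(Q^4)$. By (1) and (B), the other wires contribute
$$\sigma(8a+3b)+O(Q^{-10}).$$

On Boolean inputs, $8a+3b$ takes the values $0,3,8,11$. The thresholds $2,5,10,12$ therefore compute $a\vee b$, $a$, $a\wedge b$, $0$, each with a gap of at least $1$. At a swap, the rising sensor has $a=0$, so it computes $b$.

*No wire with bit $0$ loses a line.* Suppose that, before some step, all removed lines lie on wires with bit $1$. Let $v$ be on a wire with bit $0$. Its own wire contributes nothing. If $v$ is not a sensor, (B) gives $J_v=O(Q^{-9})$, far below its margin. If $v$ is a sensor, then $a$ and $b$ are at most the true incoming bits, and (C) gives $J_v\le\tau_v-\sigma/2$. So $v$ is not overloaded, and the claim follows by induction on the steps.

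*Every wire with bit $1$ trips completely.* Otherwise, in the final state, choose an incomplete wire with bit $1$ that starts in the earliest layer. Let $v$ be its first surviving site. It is not an input line, since those with bit $1$ were removed. If $v$ is not a sensor, (A) and (B) give $J_v\ge\kappa Q^{-8}/3-O(Q^{-9})$. If $v$ is a sensor, its incoming beacons with bit $1$ are fully removed, and (A) and (C) give $J_v\ge\tau_v+\sigma/2$. In both cases $v$ is overloaded, a contradiction. This proves part 2.

*Upgrades.* With raised ratings, still only sites trip, so (5) and (A)–(C) remain valid. The last argument uses ratings only on the chosen wire. It also needs only lower bounds on $a$ and $b$. It therefore applies to the evaluation in which wires meeting $U$ are forced to $0$. A sensor with doubled rating never trips, by (5). For such $U$, the induction for wires with bit $0$ applies as well. This proves part 3. ∎

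### A.5 Proof of Theorem 1

Fix $Q$ as in Lemma 4. Then $N=\Theta(L^{1-\varepsilon})$, which is much larger than $s^2$ when $s\le n^{\varepsilon/8}$. Lay out $\Phi$ by Lemma 3, and use $a\vee b$ at all later nodes.

If $\Phi(\xi)=1$, the bit spreads to the $\Omega(N^2)$ later links reachable from the output. Let $O$ be the set of their sites. Each link has $\Theta(L^\varepsilon)$ sites, so $|O|=\Omega(n^{1-\varepsilon/2})$.

If $\Phi(\xi)=0$, all later links carry $0$, and only $O(s^3)$ links carry $1$. These contain $O(n^{3\varepsilon/8+\varepsilon/2})\le n^\varepsilon$ sites. Lemma 4 gives the theorem. ∎

### A.6 Proof of Lemma 5

*Finding rows of comparable weight.* A submesh is obtained by keeping some rows and columns, and trimming each to its first and last remaining intersections. For $2\le k\le t$, let $\rho(k)$ be the minimum, over submeshes of order $k$, of the largest weight of a row or column. This function is nondecreasing, and its values lie within a factor $W$ of each other.

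Put $d=\lfloor t/(2\log_2W+4)\rfloor$. Among $k=t,t-d,t-2d,\dots$ there is one with $k-d\ge t/2$ and $\rho(k-d)\ge\rho(k)/2$. Fix an optimal submesh of order $k$. Put $\rho=\rho(k)$ and $a=3q$.

Delete its first and last $a$ rows and columns, and trim. Call a row or column of this inner mesh *heavy* if it weighs at least $\rho/2$. If at most $d-2a$ rows and at most $d-2a$ columns were heavy, deleting them would give $\rho(k-d)<\rho/2$. So, exchanging rows and columns if needed, more than $d-2a$ rows are heavy.

Return to the mesh of order $k$. Keep these rows, together with its first and last $a$ columns, numbered $1,\dots,2a$. Each kept row and column weighs at most $\rho$. The part of each row strictly between columns $a$ and $a+1$ weighs at least $\rho/2$.

Contracting the intersections gives a subdivided rectangular grid. A subgraph of that grid with maximum degree three lifts to a subdivision in the mesh: within each intersection, keep the smallest subpath that joins the segments used.

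*Drawing $H$.* Scale $H$ by three, and replace the middle unit of each horizontal edge by a bump of height one. The drawing uses at most $a$ rows and the first $a$ columns. Every corridor now has a vertical step.

For each corridor, choose one vertical step, say in column $j$, and insert a band of new rows at that height. Bands at the same height are stacked. All strands at that height continue through the band, with these modifications:

1. Shift the strands to the right of column $j$ rightward by $a$ columns. Use one row for each, starting with the rightmost. This frees columns $j+1,\dots,a+1$.
2. Let the chosen strand zigzag between columns $j$ and $a+1$, using two rows for each round trip.
3. Shift the other strands back, starting with the leftmost.

The strands remain disjoint, so the result is a subdivision of $H$.

*Equalizing.* In each round trip, the row segments outside the columns have total weight between $\rho$ and $2\rho$. Assign the rows from bottom to top. Stop each zigzag as soon as these segments have total weight at least $X=23q^3\rho/\gamma$.

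There are at most $2q^2$ corridors. Everything else in the drawing thus lies in $2a$ columns and at most $a+4aq^2$ rows, of total weight at most $21q^3\rho$. Each corridor therefore has weight in
$$[X,\ X+2\rho+21q^3\rho]\subseteq[X,(1+\gamma)X].$$
The drawing uses $O(q^5/\gamma)$ rows, which is less than $d-2a$ when $C$ is large. ∎

### A.7 Proof of Lemma 6

By [17], a graph of treewidth at least $t^{C_0}$ has a $t\times t$ grid minor, for an absolute constant $C_0$ and all $t\ge2$. A minor of maximum degree three is also present as a subdivision. So the graph contains a subdivided brick wall, and hence a mesh of order $\Omega(t)$.

First give each line the weight $c_e^{-\ell}$, where $\ell=\lceil\log(2m)/\log(1+\gamma)\rceil$. Apply Lemma 5, with factor $2$ and $W\le m\Lambda^\ell$, to find a large subdivided brick wall. A corridor with minimum rating $c$ has weight between $c^{-\ell}$ and $mc^{-\ell}$. So the minimum ratings agree within a factor $(2m)^{1/\ell}\le1+\gamma$.

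Now regard each of these corridors as one edge, weighted by its total reactance. Apply Lemma 5 to a mesh in this wall, with $W\le m\Lambda$ and $H=H_L$. This is allowed because $H_L$ is a subgraph of the $2L\times2L$ square grid. The new corridors have total reactances within a factor $1+\gamma$. Each is a union of old corridors, so the bound on minimum ratings is preserved.

Both applications need mesh order polynomial in $L$, $1/\gamma$ and $\log(m\Lambda)$. ∎

### A.8 Proof of Theorem 2

Apply Theorem 1 with $\varepsilon=1/4$, $\delta=1$ and $L$ polynomial in $s$. Let $\eta_0<1$ be its tolerance. Apply Lemma 6 with $\gamma=\eta_0/4$, and set $\eta=\eta_0/4$.

Keep the subdivision, attach the remaining buses without creating new cycles, and switch off every other line. Let $X$ be the least corridor reactance and $Y$ the least rating in the subdivision. Place $Y$ times the demand of Theorem 1 at the buses corresponding to those of $H_L$.

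The attached trees carry no flow. All lines of a corridor carry the same flow, so the corridor acts as one line with its total reactance and minimum rating. Once cut, it carries nothing. Any buses isolated inside it have zero injection.

After division by $X$ and $Y$, the corridor parameters lie in $[1-\eta_0,1+\eta_0]$, even with the permitted errors. Every cascade therefore projects to a cascade on $H_L$ covered by Theorem 1. Choose one line from each input corridor, and take as output the corridor of any line in $O$. ∎

### A.9 Proof of Corollary 1

The problem is in P, since a cascade can be simulated with at most one linear solve per line.

Fix a P-complete language and uniform polynomial-size monotone circuits for it in the input literals. Choose $L$ polynomial in the input length. Build the array of Theorem 1 with a single input bit, equal to $1$. Produce each literal by moving this bit next to an unused track and applying either $a\vee b$ or $0$, according to the literal's value.

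The swaps, and hence the sites, depend only on the input length. By Lemma 4, every demand is within a factor $1\pm\delta$ of the one with $p_u=3/2$ at all sites. Computing $\Pi$ and $p$ requires only rational linear algebra, which is in NC [22]. This proves part 1.

Given a shallow predictor, compose it with this reduction. Take the majority of polynomially many independent runs, and fix random bits that are correct on all inputs of the given length. This puts a P-complete language in NC/poly and proves part 2.

For part 3, take $n$ a sufficiently large polynomial in $L$, so that Lemma 6 applies to $G_n$. The subgrid from Section A.8 does not depend on the input string and can be hard-wired. The same argument then applies. ∎

### A.10 Proof of Corollary 2

Let $k=\lfloor n^{\varepsilon/9}\rfloor$. Apply Theorem 1 to a monotone circuit of size $O(k)$ that computes the parity of $k$ bits from their $2k$ literals. Choose the bits uniformly and remove the input lines of the true literals. A line $v\in O$ then fails exactly when the parity is odd.

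Fix the live pairs of an IC model. The line $v$ survives in the model exactly when no removed input line reaches it. The assignments with this property form a subcube $B$, possibly empty. The model is correct with probability
$$\tfrac12+\Pr(B,\ \text{even})-\Pr(B,\ \text{odd}).$$
The difference of the last two terms is zero unless $B$ is a single point, and then it is at most $2^{-k}$. Average over the live pairs. ∎

### A.11 Proof of Corollary 3

We reduce from Vertex Cover on a graph $(V,E)$ with budget $k\le|V|$. Use one input $\xi_v$ for each vertex, and remove all these input lines. At the first column of gates, pass each input through the function $a$. Then compute $k+1$ separate copies of
$$\bigvee_{uv\in E}(\xi_u\wedge\xi_v),$$
as in Lemma 3, and erase everything except their outputs. Choose $n$ polynomial in the instance size, with the total circuit size at most $n^{\varepsilon/8}$.

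Move the outputs into $k+1$ disjoint bands of $\lfloor N/(20(k+1)^2)\rfloor$ tracks each. This takes at most $N/10$ layers. Use $a\vee b$ within each band and $a$ at its edges. An output equal to $1$ then trips $\Omega(N^2L^\varepsilon/(k+1)^2)\ge n^{1-\varepsilon}$ lines.

Suppose that a vertex cover of size $k$ exists. Double the ratings of the corresponding sensors in the first column of gates. All outputs become $0$. By Lemma 4(3) and the count in Section A.5, at most $n^\varepsilon$ lines fail.

Suppose that no such cover exists, and let any $k$ lines be upgraded. Every wire that can carry $1$ belongs either to one variable or to one copy, including its band. The upgrades touch at most $k$ variables, so some edge has both endpoints untouched. They also leave one of the $k+1$ copies untouched. That copy still outputs $1$ when all touched wires are forced to $0$. By Lemma 4(3), at least $n^{1-\varepsilon}$ lines fail. ∎
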